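# From Stability to Robustness in Selective SSMs: Rotation Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Passivity and input-to-state stability describe a selective state-space model (SSM) along a given gating schedule. Perturbing a token also changes the schedule, so neither property immediately gives robustness. We determine when they do. Consider any smoothly gated recurrence whose transition products are bounded. Its transitions may be dense and noncommuting, and it need not have a quadratic storage or a forgetting rate. We prove that its sensitivity to $\ell^2$ token perturbations, over all sequence lengths, is governed by the cost of the cheapest perturbation that rotates an almost lossless mode. The comparison is two-sided, with constants depending only on the state dimension and the stability and smoothness bounds. For a minimal passive layer with bounded state, this yields an alternative. Either the layer has one Lipschitz constant at every length, or such rotations are arbitrarily cheap and the layer is not even uniformly continuous. The positive case extends to deep networks. Real triangular and nonnegative transitions admit no cheap rotations, and neither do delta rules bounded away from reflection. Examples show that the smoothness class and the $\ell^2$ norm are sharp.

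## 1 Introduction

A selective layer such as Mamba (Gu and Dao, 2024), GLA (Yang et al., 2024a) or DeltaNet (Yang et al., 2024b) has the form

$$
\begin{cases}
h_{t+1}=A(x_t)h_t+b(x_t),\qquad h_1=0,\\
y_t=C(x_t)h_t+d(x_t),
\end{cases}\tag{1}
$$

with tokens $x_t\in\mathbb R^m$ and state $h_t\in\mathbb R^N$. Each token both selects the coefficients and drives the state.

Zubić and Scaramuzza (2026) separate these roles and obtain passivity and input-to-state stability (ISS) conditions that hold over all schedules. Their regularizer improves passivity and state-norm diagnostics, but leaves the error under corrupted inputs unchanged. Their first open problem asks for an argument leading from dissipativity of the core to robustness of the network.

The difficulty is that a perturbed input produces different matrices. Over $T$ tokens, a perturbation of $\ell^2$ norm $\varepsilon$ can change the transition product by order $\varepsilon\sqrt T$. A uniform forgetting rate stops this accumulation. The resulting bounds, however, diverge as the memory becomes long, which is the regime these models are designed for.

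Rotations show that the accumulation can occur. If $A(x)$ rotates a plane by the angle $x$, then adding $1/T$ to every token turns the state by one radian, at a cost of $T^{-1/2}$. Our main theorem says that, for stable and smoothly gated transitions, this is the only mechanism.

| Standard ingredients (used) | What this paper adds (new) |
|---|---|
| Idempotents and tangent directions in compact semigroups | Large gate sensitivity always produces a cheap rotation |
| Landau's inequality; gain bounds from Gramians | A state bound controls the derivative of the state, at every length |
| Passivity and ISS | An exact condition under which they imply robustness |
| Glaeser's inequality | Dimension-free gate sensitivity for diagonal and delta-rule transitions |

*Table 1: Classical tools and the results obtained with them.*

The contributions are as follows.

1. **A characterization of gate sensitivity.** Up to constants, it is the reciprocal of the cost of a rotation (Theorem 4.1).
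2. **An exact robustness criterion.** A minimal bounded layer is Lipschitz uniformly in length if and only if rotations have positive cost and free responses have bounded energy (Theorems 5.1 and 5.2).
3. **A bridge from passive cores to deep networks.** Passivity and a bounded-input bounded-state estimate supply the energy condition, so only rotation remains (Theorem 6.1).
4. **Sharpness.** Counterexamples delimit the smoothness class, the norm and the structural hypotheses (Proposition 7.1).

**Reading guide.** Section 4 treats the transition matrices, Section 5 a full layer, and Section 6 a network. Proof sketches follow the main statements. Complete proofs are in Appendix A.

## 2 Related Work

### 2.1 Dissipativity and Incremental Stability

Our hypotheses come from dissipativity (Willems, 1972) and ISS (Sontag, 1989), as applied to selective SSMs by Zubić and Scaramuzza (2026). It is known that a certificate for a parameter-varying model need not control differences of trajectories once the schedule depends on the signals (Koelewijn et al., 2020). We identify the obstruction for systems of the form (1).

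### 2.2 Gains of Time-Varying Systems

The gain of a stable, strictly proper, time-invariant system is at most twice the sum of its Hankel singular values (Enns, 1984; Glover, 1984). Time-varying relatives include weighted Hardy inequalities (Muckenhoupt, 1972), results on degenerate Volterra kernels (Rychkov, 1996), and balanced truncation bounds (Sandberg and Rantzer, 2004). Lemma A.1 is a bound of this kind. We prove the version we need using the matrix geometric mean (Pusz and Woronowicz, 1975).

### 2.3 Smooth Families and Matrix Products

Bounding a derivative by a function and its second derivative goes back to Landau (1913). Glaeser (1963) treats nonnegative functions, and Phillips and Sarason (1968) treat positive semidefinite matrices. We also use two ideas from semigroup theory. Compact semigroups contain idempotents (Numakura, 1952), and two-sided tangent directions generate subgroups (Hilgert et al., 1989). Quantum metrology offers an analogy: the best scaling of precision requires a Hamiltonian direction that the noise cannot absorb (Zhou and Jiang, 2021).

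### 2.4 Robustness of Modern Sequence Models

Softmax attention is not globally Lipschitz (Kim et al., 2021), and its local constant can grow with length (Castin et al., 2024). For recurrences, the standard route is uniform contraction (Miller and Hardt, 2019). Pethick (2026, Theorem B.10) bounds gated SSMs using a gate cap below one. Yoshino et al. (2026) construct Lipschitz cascades of state-space layers with slope-restricted activations. Wang (2026) studies nonexpansiveness of erasure rules with respect to the state.

Closest in aim is the work of Humphries and Midgley (2026), who bound log-timescale perturbations at every length using the convex form of Mamba's diagonal update. Our results allow arbitrary matrix transitions and give conditions that are also necessary.

## 3 Preliminaries: Selective SSMs and Sensitivity

### 3.1 Notation at a Glance

A *word* is a finite token sequence $w=(x_1,\dots,x_T)$. A *factor* is a contiguous subword. Vectors carry the Euclidean norm $|\cdot|$, matrices the operator norm, and sequences the norm $\|w\|=(\sum_t|x_t|^2)^{1/2}$. Primes denote derivatives.

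| Symbol | Meaning |
|---|---|
| $\Phi(w)$ | The product $A(x_T)\cdots A(x_1)$, equal to $I$ for the empty word |
| $h(w)$, $Y(w)$ | Final state and output sequence of (1) |
| $H$ | $\sup_w\Vert\Phi(w)\Vert$ |
| $R$ | A bound $R\ge1$ on $\sup_w\lvert h(w)\rvert$ |
| $\operatorname{Lip}(Y)$ | Best $\ell^2\to\ell^2$ Lipschitz constant valid at every length |

Along a fixed word we write $A_t=A(x_t)$ and $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{t,t}=I$.

### 3.2 System Definition and Assumptions

We make the following standing assumption.

**(S)** The maps $A,b,C,d$ are continuously differentiable on $\mathbb R^m$. For some $K\ge1$, the maps $C,d$ and all four first derivatives are bounded by $K$, and $A'$ and $b'$ are $K$-Lipschitz.

This holds for any smooth layer preceded by a normalization such as $x\mapsto x/\sqrt{1+|x|^2}$. It concerns dependence on the token only, and the schedule may jump arbitrarily in time. Complex states are covered by doubling $N$.

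### 3.3 Sensitivity, Readout Energy, and Turns

**Definition 3.1 (Gate Sensitivity).** Set

$$
\sigma(w)=\sup_{\|v\|=1}\|\Phi'(w)[v]\|=\max_{|p|=|\xi|=1}\big\|\nabla_w\,p^\top\Phi(w)\xi\big\|,
\qquad \Theta=\sup_w\sigma(w).
$$

Thus $\Theta$ is the best Lipschitz constant of $\Phi$ valid at every length.

**Definition 3.2 (Readout Energy).** Set

$$
\Omega^2=\sup_w\ \sup_{|\xi|=1}\ \sum_{t=1}^T|C(x_t)\Phi_{t,1}\xi|^2 .
$$

**Definition 3.3 (Turn).** Fix $\eta\in(0,1/4]$. A pair of words $(w,\tilde w)$ of equal length is an *$\eta$-turn* if

- every eigenvalue of $\Phi(w)$ is within $\eta$ of $\{0,1\}$, and
- some eigenvalue of $\Phi(\tilde w)$ is within $\eta$ of $e^{\mathrm i}$.

The *turning cost* $\kappa_\eta\in[0,\infty]$ is the infimum of $\|\tilde w-w\|$ over all $\eta$-turns.

The first word nearly keeps or nearly erases each mode. The second rotates some mode by about one radian with little loss. One radian is convenient because $e^{\mathrm i}$ is neither real nor a root of unity.

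## 4 Gate Sensitivity Comes from Rotation

### 4.1 The Rotation Theorem

**Theorem 4.1 (Sensitivity and Turning Cost).** *Assume $H<\infty$. There are constants $c_1,c_2>0$, depending only on $N,H,K,\eta$, such that*

$$
\frac{c_1}{\kappa_\eta}\ \le\ \Theta\ \le\ c_2\Big(1+\frac1{\kappa_\eta}\Big).\tag{2}
$$

*In particular, either $\Theta<\infty$, or there are $\eta$-turns of arbitrarily small cost for every $\eta$.*

*Proof Sketch.* Consider limits of transition products along words of diverging sensitivity. Such a word splits into many factors of diverging sensitivity. This produces a limit $E$ that is idempotent and has maximal rank among all such limits.

Inside a word approximating $E$, perturb the most sensitive factor. A length-free Taylor estimate gives a curve of limits $E+sZ+O(s^2)$ at vanishing cost, and maximality of the rank forces $Z\ne0$. Repeating the word produces $Ee^{\tau Z}$ for every real $\tau$. These matrices are bounded, so $Z$ generates a rotation. See Appendix A.3. ∎

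**ML implication.** *The constants involve neither the length nor a forgetting rate. The theorem therefore also applies uniformly to stable models whose memory is finite but arbitrarily long.*

**Remark 4.2 (Continuous Time).** Consider $\dot h=A(x)h$, with the same derivative bounds on $A$ and all transition matrices bounded by $H$. For a step $\Delta\le1$, the sampled map $z\mapsto\exp(\Delta A(z/\sqrt\Delta))$ satisfies those derivative bounds with constant $H^2K+H^3K^2$. The $\ell^2$ norm of $z$ is the $L^2$ norm of the piecewise-constant signal $x=z/\sqrt\Delta$. Hence (2) holds for such signals in $L^2$, uniformly in the step.

### 4.2 Transitions without Cheap Rotations

Turns are defined by eigenvalues, so spectral information can exclude them.

**Corollary 4.3 (Spectral Tests).** *Assume $H<\infty$. Then $\Theta$ is bounded in terms of $N,H,K$ in each of these cases:*

1. *All products have real spectrum, as happens for real upper triangular transitions.*
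2. *All $A(x)$ are entrywise nonnegative.*
3. *All $A(x)$ are nonexpansive in $\ell^1$, or all are nonexpansive in $\ell^\infty$.*

*If $A$ is block triangular, then $\Theta$ is finite if and only if it is finite for each diagonal block.*

For two common classes, direct arguments give explicit constants.

**Proposition 4.4 (Explicit Bounds).**

1. *Let $A(x)$ be a product of $q$ matrices, and let $\mu\in(0,1]$. Suppose each matrix is either a constant contraction, or a symmetric $S(x)$ with $K$-Lipschitz derivative and $(\mu-1)I\preceq S(x)\preceq I$. Then $\Theta\le\sqrt{2qK/\mu}$.*
2. *Let $A(x)$ be multiplication by a complex number $a(x)$ with $|a|\le1$. Put $g=\sup_x\|a'(x)\|/\sqrt{1-|a(x)|^2}$, where $0/0=0$. Then $g/\sqrt{2e}\le\Theta\le g$.*

Both results are proved in Appendix A.4.

**ML implication.** *Part 1 covers real diagonal gates in $[0,1]$, fixed positional rotations, and delta-rule factors $I-\beta kk^\top$ with $|k|\le1$ and $0\le\beta\le2-\mu$. At the endpoint $\beta=2$, used for state tracking (Grazzi et al., 2025), two nearby reflections compose to a lossless rotation. State tracking itself does not require high sensitivity: smooth convex combinations of permutation matrices satisfy Corollary 4.3.*

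## 5 Robustness of the Token-Driven Layer

The forcing $b(x_t)$ acts at every step, so a bound on $\Theta$ does not directly control the driven state. A bound on the size of the state closes this gap.

**Theorem 5.1 (Bounded State Implies Bounded Sensitivity).** *Let $H,R,\Theta$ be finite, and put $\theta=\max(1,\Theta)$. For all words of equal length,*

$$
|h(\tilde w)-h(w)|\le R\,(32N\theta+HK)\,\|\tilde w-w\|.\tag{3}
$$

*Moreover,*

$$
\operatorname{Lip}(Y)\le 2R\big[N\Omega\,(32N\theta+HK)+K\big].\tag{4}
$$

*At a fixed length $T$, it suffices to define $H,R,\Theta,\Omega$ using words of length at most $T$.*

*Proof Sketch.* The Taylor remainder of the state is at most linear in the norm of its first derivative. A very large derivative would thus persist over a ball of fixed radius, contradicting the state bound. A gain estimate for time-varying systems turns (3) into (4). See Appendix A.5. ∎

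For a converse we exclude redundant states. Call (1) *minimal* if both of the following hold:

- The differences $h(\tilde w)-h(w)$, over pairs of words of equal length, span $\mathbb R^N$.
- No nonzero $\xi$ satisfies $C(x)\Phi(w)\xi=0$ for all $x$ and $w$.

**Theorem 5.2 (Exact Robustness Criterion).** *For a minimal layer with $H,R<\infty$, and any $\eta\in(0,1/4]$, the following are equivalent:*

1. *$\operatorname{Lip}(Y)<\infty$.*
2. *$Y$ is uniformly continuous in $\ell^2$, with a modulus independent of length.*
3. *$\Omega<\infty$ and $\kappa_\eta>0$.*

*Proof Sketch.* Sufficiency of the third condition follows from Theorems 4.1 and 5.1. For necessity, minimality expresses free responses and transition products through differences of outputs. See Appendix A.6. ∎

**ML implication.** *Such a layer can fail to be robust in exactly two ways. It can read a stored value too often without erasing it, or it can accumulate a selected phase.*

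## 6 From Passive Cores to Deep Networks

We now use the two-signal form of Zubić and Scaramuzza (2026):

$$
h_{t+1}=A(x_t)h_t+B(x_t)u_t,\qquad y_t=C(x_t)h_t+D(x_t)u_t.\tag{5}
$$

Their sampled recurrence takes this form after substituting $h_{t+1}$ in the readout. We assume $\|D(x)\|\le K$ and impose two conditions on every schedule.

**(P) Passivity.** There is a storage with $k_1|h|^2\le V_t(h)\le k_2|h|^2$ such that, for all initial states and inputs,
$$V_{t+1}(h_{t+1})-V_t(h_t)\le u_t^\top y_t.$$
The storage may be nonquadratic and may depend on the schedule. The constants $k_1,k_2>0$ are fixed.

**(B) Bounded state.** From $h_1=0$, we have $|h_t|\le R\max_s|u_s|$.

Their sampled matrix inequality, with a positive definite storage and zero dissipation rate, implies (P). Condition (B) is the input part of an ISS estimate. Neither condition asks for decay.

The token-driven layer is obtained by setting $u_t=u(x_t)$ with $|u|\le1$, for example the normalized token. It has the form (1) with $b=Bu$ and $d=Du$, and we assume that it satisfies (S).

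**Theorem 6.1 (Robustness from Passivity).** *Assume (P) and (B). Then*

$$
H\le\sqrt{k_2/k_1},\qquad \Omega\le 8k_2NR+2\sqrt{k_2K}.\tag{6}
$$

*Consequently:*

1. *$\operatorname{Lip}(Y)\le c\,(1+1/\kappa_\eta)$, where $c$ depends only on $N,K,k_1,k_2,R,\eta$.*
2. *If the layer is minimal and $\kappa_\eta=0$, there is $\varepsilon_0>0$ such that arbitrarily small perturbations of suitable words change the output by at least $\varepsilon_0$.*
3. *Consider a stack of blocks $w\mapsto w+\psi_j(w,Y_j(w))$. Suppose each $Y_j$ is such a layer with positive turning cost, and each $\psi_j$ acts tokenwise and is $\lambda_j$-Lipschitz in each argument. At every length, the stack has Lipschitz constant at most*
$$\prod_j\big(1+\lambda_j+\lambda_j\operatorname{Lip}(Y_j)\big)<\infty .$$

*Proof Sketch.* Feeding back a multiple of a free response extracts energy from the system. Passivity therefore bounds $\Omega^2$ by a multiple of the gain of (5). That gain is at most $K+2NR\Omega$, which closes the estimate. See Appendix A.7. ∎

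**ML implication.** *For the transitions in Corollary 4.3(1)–(3) and Proposition 4.4(1), exact passivity and a worst-case state bound certify robustness of the network, however long its memory. For general transitions, the turning cost must also be controlled.*

## 7 Sharpness and Limitations

### 7.1 The Role of Each Hypothesis

**Proposition 7.1 (Counterexamples).**

1. *Theorem 4.1 fails if Lipschitz continuity of $A'$ is weakened to Hölder continuity of any exponent below one.*
2. *It fails if perturbations are measured in $\ell^p$ for any $p>2$.*
3. *The constant $c_2$ must depend on $N$.*
4. *The linear dependence on $R$ in (4) cannot be improved.*
5. *There is a layer with $H,R,\Theta<\infty$ and $\operatorname{Lip}(Y)=\infty$.*
6. *There is a two-state layer satisfying (P) and (B) with $\operatorname{Lip}(Y)=\infty$.*

The examples are in Appendix A.8.

### 7.2 Limitations

The constant $c_2$ comes from a compactness argument and is not explicit. We give no algorithm for the turning cost of an arbitrary family. The bounds (3), (4), (6) and Proposition 4.4 are explicit. The network bound can grow exponentially with depth. All results concern worst-case sensitivity and make no prediction about forecasting error.

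## 8 Conclusion

For stable, smoothly gated transitions, sensitivity can accumulate without bound only through selected rotations. Passivity and a state bound carry this fact from the transitions to the layer and then to the network. Robustness at every length therefore does not require a forgetting rate. The main remaining question is the growth of the best constant in (2) with the state dimension.

## Appendix A: Theoretical Proofs

### A.1 A Gain Bound for Time-Varying Systems

Consider a system with $N$ states on a finite horizon:

$$
\zeta_{t+1}=A_t\zeta_t+G_tv_t,\qquad \zeta_1=0,\qquad z_t=C_t\zeta_t,\qquad 1\le t\le T.
$$

Define

$$
\Lambda(G)=\max_{t\le T+1}\ \sup_{\|v\|=1}|\zeta_t|
=\max_{t\le T+1}\ \max_{|p|=1}\Big(\sum_{s<t}|G_s^\top\Phi_{t,s+1}^\top p|^2\Big)^{1/2}.\tag{7}
$$

For fixed $(A_t)$, this is a seminorm in $G=(G_t)$.

**Lemma A.1.** *If $\sum_{t\ge s}|C_t\Phi_{t,s}\xi|^2\le\omega^2|\xi|^2$ for all $s$ and $\xi$, then $\|z\|\le2N\omega\,\Lambda(G)\,\|v\|$.*

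*Proof.* For $Q,W\succ0$, let

$$
\Pi(Q,W)=W^{-1/2}(W^{1/2}QW^{1/2})^{1/2}W^{-1/2}.
$$

This is the unique positive definite solution of $\Pi W\Pi=Q$. Uniqueness gives, for invertible $A$,

$$
\Pi(Q,W)^{-1}=\Pi(W,Q),\qquad \Pi(A^\top QA,W)=A^\top\Pi(Q,AWA^\top)A.\tag{8}
$$

We first show that, for $F\succeq0$ and $\gamma\ge2N\sqrt{\|Q+F\|\,\|W\|}$,

$$
\Pi(Q+F,W)\succeq\Pi(Q,W)+F/\gamma.\tag{9}
$$

Put $X=(W^{1/2}(Q+F)W^{1/2})^{1/2}$ and $J=X-(W^{1/2}QW^{1/2})^{1/2}$. Operator monotonicity of the square root gives $J\succeq0$. With $J_\epsilon=J+\epsilon I$ and $\hat F=W^{1/2}FW^{1/2}$,

$$
\hat F=XJ+JX-J^2\preceq XJ_\epsilon+J_\epsilon X.
$$

The positive semidefinite matrix $J_\epsilon^{-1/2}\hat FJ_\epsilon^{-1/2}$ therefore has trace at most $2\operatorname{tr}X\le\gamma$. Hence $\hat F\preceq\gamma J_\epsilon$. Letting $\epsilon\to0$ proves (9).

By continuity on the finite horizon, we may assume that every $A_t$ is invertible. Define

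$$
W_1=\epsilon I,\qquad W_{t+1}=A_tW_tA_t^\top+G_tG_t^\top,
$$
$$
Q_{T+1}=\epsilon I,\qquad Q_t=A_t^\top Q_{t+1}A_t+C_t^\top C_t.
$$

Set $\gamma=2N\max_t\sqrt{\|Q_t\|\|W_t\|}$, $P_t=\Pi(Q_t,W_t)$ and $\tilde P_t=\Pi(Q_{t+1},A_tW_tA_t^\top)$. By (8) and (9),

$$
P_t\succeq A_t^\top\tilde P_tA_t+C_t^\top C_t/\gamma,\qquad
P_{t+1}^{-1}\succeq\tilde P_t^{-1}+G_tG_t^\top/\gamma.
$$

The second inequality says that $P_{t+1}^{1/2}\big[\tilde P_t^{-1/2}\ \ \gamma^{-1/2}G_t\big]$ is a contraction. Combining it with the first gives

$$
\zeta_{t+1}^\top P_{t+1}\zeta_{t+1}
\le\zeta_t^\top A_t^\top\tilde P_tA_t\zeta_t+\gamma|v_t|^2
\le\zeta_t^\top P_t\zeta_t-|z_t|^2/\gamma+\gamma|v_t|^2.
$$

Summing yields $\|z\|\le\gamma\|v\|$. In the limit $\epsilon\to0$ we have $\|W_t\|\le\Lambda(G)^2$ and $\|Q_t\|\le\omega^2$. ∎

### A.2 A Length-Free Taylor Estimate

**Lemma A.2.** *Suppose $\theta\ge1$ bounds $\sigma$ on all factors of $w$, and let $\|v\|\le1/(4N\theta)$. Let $h_t$ and $\tilde h_t$ be the trajectories along $w$ and $w+v$ from a common initial state. Suppose $|\tilde h_t|\le R$, where $R\ge1$. Let $\Lambda=\max_t\|h_t'\|$, with derivatives taken in the tokens at $w$. Then*

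$$
\big|\tilde h_t-h_t-h_t'[v]\big|\le(4N\theta\Lambda+2HKR)\,\|v\|^2.\tag{10}
$$

*In particular,*

$$
\big\|\Phi(w+v)-\Phi(w)-\Phi'(w)[v]\big\|\le(4N\theta^2+2H^2K)\,\|v\|^2.\tag{11}
$$

*Proof.* All transition matrices below are taken along $w$. For $a\in\mathbb R^m$, define

$$
G_ta=A'(x_t)[a]h_t+b'(x_t)[a],
$$
$$
\tilde G_ta=\int_0^1\big(A'(x_t+\tau v_t)[a]\tilde h_t+b'(x_t+\tau v_t)[a]\big)\,d\tau.
$$

The sequence $h_t'[v]$ is the response to $v$ through $G$, so $\Lambda=\Lambda(G)$. The difference $\zeta_t=\tilde h_t-h_t$ satisfies $\zeta_{t+1}=A_t\zeta_t+\tilde G_tv_t$ exactly.

Write $\tilde G-G=G^{(1)}+G^{(2)}$, where $G^{(1)}_ta=A'(x_t)[a]\zeta_t$. By (S),

$$
\|G^{(2)}_t\|\le\tfrac K2|v_t|(R+1)\le KR|v_t|.
$$

Hence $\Lambda(G^{(2)})\le HKR\|v\|$.

To estimate $G^{(1)}$, fix $t$ and a unit vector $p$. For $s<t$, define $\hat C_s:\mathbb R^N\to\mathbb R^m$ by

$$
a^\top\hat C_s\xi=p^\top\Phi_{t,s+1}A'(x_s)[a]\,\xi.
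$$

For $r<t$, the sequence $(\hat C_s\Phi_{s,r}\xi)_{r\le s<t}$ is the gradient of $p^\top\Phi_{t,r}\xi$. Its norm is therefore at most $\theta|\xi|$. Apply Lemma A.1 with input matrices $\tilde G_s$ and output matrices $\hat C_s$:

$$
\Big(\sum_{s<t}|\hat C_s\zeta_s|^2\Big)^{1/2}\le2N\theta\,\Lambda(\tilde G)\|v\|.
$$

By (7), the maximum of the left side over $t$ and $p$ is $\Lambda(G^{(1)})$.

Writing $\delta=\Lambda(\tilde G-G)$, we have shown that

$$
\delta\le2N\theta\|v\|(\Lambda+\delta)+HKR\|v\|.
$$

Since $2N\theta\|v\|\le1/2$, this gives $\delta\le(4N\theta\Lambda+2HKR)\|v\|$. The left side of (10) is at most $\delta\|v\|$, which proves (10).

For (11), take $b=0$ and a unit initial state. Then $\Lambda\le\theta$, and we may use $R=H$. ∎

### A.3 Proof of Theorem 4.1

**Lower bound.** Among matrices of norm at most $H$, the two spectral conditions of Definition 3.3 define disjoint compact sets. Thus every turn satisfies

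$$
\|\Phi(\tilde w)-\Phi(w)\|\ge c_1\tag{12}
$$

for some $c_1>0$ depending on $N,H,\eta$. The left side is at most $\Theta\|\tilde w-w\|$.

**Upper bound.** It suffices to find $c_2$ such that $\Theta\le c_2/\varepsilon$ whenever $0<\varepsilon\le1$ and $\kappa_\eta>\varepsilon$.

Suppose there is no such constant. For each $n$ there is then a system with the given $N,H,K$, and a number $\varepsilon_n\in(0,1]$, such that $\kappa_\eta>\varepsilon_n$ and $\Theta>n/\varepsilon_n$. Words indexed by $n$ are evaluated in the $n$th system. All limits in $n$ are taken along one fixed nonprincipal ultrafilter, so every bounded sequence of matrices has a limit.

Call a sequence of words $(w_n)$ *sensitive* if $\varepsilon_n\sigma(w_n)\to\infty$. Define

$$
\mathcal B=\{\lim_n\Phi(w_n):(w_n)\text{ is sensitive}\}.
$$

This set is nonempty and bounded. It is also closed. To see this, let $M^j\to M$, with $M^j$ represented by a sensitive sequence $(w^j_n)$. The set $I_j$ of indices $n\ge j$ satisfying

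$$
\|\Phi(w_n^j)-M^j\|\le1/j,\qquad \varepsilon_n\sigma(w_n^j)\ge j
$$

belongs to the ultrafilter. For each $n$, choose $w_n=w_n^j$ with the largest $j$ such that $n\in I_j$, and choose it arbitrarily if there is none. This sequence is sensitive and represents $M$.

Let $\rho$ be the largest rank of a matrix in $\mathcal B$.

**Step 1: Splitting sensitive words.** For a word $w$, choose unit vectors $p,\xi$ attaining $\sigma(w)$. Then

$$
\sigma(w)^2=\sum_tg_t^2,\qquad g_t=|\nabla_{x_t}\,p^\top\Phi(w)\xi|\le H^2K.
$$

Suppose $\sigma(w)^2\ge2kH^4K^2$. Cut $w$ where the partial sums first reach $j\sigma(w)^2/k$, for $j=1,\dots,k-1$. Each of the $k$ factors carries at least $\sigma(w)^2/(2k)$ of the sum. The products before and after a factor have norm at most $H$. Consequently, every union $f$ of consecutive factors satisfies

$$
\sigma(f)\ge\frac{\sigma(w)}{H^2\sqrt{2k}}.
$$

For fixed $k$, all these unions are therefore sensitive whenever the original sequence is sensitive.

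**Step 2: An idempotent of maximal rank.** We claim that $\mathcal B$ contains a matrix $E=E^2$ of rank $\rho$. If $\rho=0$, take $E=0$. Otherwise choose $M\in\mathcal B$ of rank $\rho$, and choose $\hat U\in\mathbb R^{N\times\rho}$ and $\hat V\in\mathbb R^{\rho\times N}$ with $\hat VM\hat U=I$.

For each $k$, Step 1 gives a factorization $M=M_k\cdots M_1$ such that

$$
M_{j,i}:=M_j\cdots M_{i+1}\in\mathcal B\qquad(0\le i<j\le k).
$$

Put $M_{i,i}=I$, $U_i=M_{i,0}\hat U$ and $V_i=\hat VM_{k,i}$. These matrices are bounded independently of $k$, and $V_iU_i=I$.

The matrix $M_{j,i}$ has rank at most $\rho$, while $M_{j,i}U_i=U_j$ has rank $\rho$. Hence $M_{j,i}$ and $U_j$ have the same range. Since $U_jV_j$ is the identity on that range,

$$
M_{j,i}=U_jV_jM_{j,i}=U_jV_i.
$$

As $k\to\infty$, the pigeonhole principle gives indices $i<j$ with $\|U_j-U_i\|\to0$. Along a subsequence, $U_i,U_j\to U$ and $V_i\to V$, with $VU=I$. Then $E=UV$ is an idempotent of rank $\rho$. It lies in $\mathcal B$ because $\mathcal B$ is closed.

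**Step 3: A nonzero tangent direction at $E$.** Choose a sensitive sequence with $\Phi(w_n)\to E$. Let $f_n$ be a factor of $w_n$ of largest sensitivity, and put $\theta_n=\sigma(f_n)$. Then $\varepsilon_n\theta_n\to\infty$.

Split $f_n$ into $f_n^1,f_n^2,f_n^3$ by Step 1, using vectors $p_n,\xi_n$. Denote the limits of the three products by $M_1,M_2,M_3\in\mathcal B$. Restrict the gradient of $p_n^\top\Phi(f_n)\xi_n$ to the middle factor and normalize it to a unit vector $v_n$. Then

$$
p_n^\top\,\Phi(f_n^3)\,\Phi'(f_n^2)[v_n]\,\Phi(f_n^1)\,\xi_n\ge\theta_n/\sqrt6.
$$

Since $\sigma(f_n^2)\le\theta_n$, the limit $J=\lim_n\Phi'(f_n^2)[v_n]/\theta_n$ exists. The last inequality shows that $M_3JM_1\ne0$.

Let $L_0$ and $L_1$ be the limiting products of the parts of $w_n$ before and after $f_n$. Then

$$
E=E^3=EL_1M_3M_2M_1L_0E.
$$

Thus $EL_1M_3$ and $M_1L_0E$ have rank at least $\rho$, whereas $M_3$ and $M_1$ have rank at most $\rho$. It follows that

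$$
\ker(EL_1M_3)=\ker M_3,\qquad \operatorname{ran}(M_1L_0E)=\operatorname{ran}M_1.
$$

Therefore

$$
Z:=EL_1M_3JM_1L_0E\ne0,\qquad Z=EZE.
$$

**Step 4: The direction generates a rotation.** For $|s|\le1/(4N)$, let $w_n(s)$ be $w_n$ with $f_n^2$ replaced by $f_n^2+sv_n/\theta_n$. Every factor of $f_n^2$ has sensitivity at most $\theta_n$, and $\theta_n\to\infty$. So (11) gives

$$
\Big\|\lim_n\Phi(f_n^2+sv_n/\theta_n)-M_2-sJ\Big\|\le4Ns^2.
$$

The concatenation of $w_n$, $w_n(s)$ and $w_n$ therefore has limiting product

$$
\Gamma(s)=E+sZ+O(s^2),\qquad \Gamma(s)=E\Gamma(s)E.
$$

For each real $\tau$, it follows that $\Gamma(\tau/k)^k\to Ee^{\tau Z}$ as $k\to\infty$. Each power is a limit of transition products, so $\|Ee^{\tau Z}\|\le H$.

Hence $e^{\tau Z}=Ee^{\tau Z}+I-E$ is bounded for all $\tau\in\mathbb R$. This forces $Z$ to be diagonalizable over $\mathbb C$ with purely imaginary spectrum. Being real and nonzero, $Z$ has an eigenvalue $\mathrm i\nu$ with $\nu>0$. Its eigenvector lies in the complexified range of $E$. For $\tau=1/\nu$, the matrix $Ee^{\tau Z}$ thus has the eigenvalue $e^{\mathrm i}$.

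Fix $k$ so large that $\Gamma(\tau/k)^k$ has an eigenvalue within $\eta/2$ of $e^{\mathrm i}$. Compare the following two words:

- $3k$ repetitions of $w_n$, whose product tends to $E$;
- $k$ repetitions of the concatenation $w_n,\,w_n(\tau/k),\,w_n$, whose product tends to $\Gamma(\tau/k)^k$.

For all $n$ in a member of the ultrafilter, they form an $\eta$-turn of cost

$$
\frac{\tau}{\sqrt k\,\theta_n}<\varepsilon_n.
$$

This contradicts $\kappa_\eta>\varepsilon_n$. ∎

### A.4 Proofs of Corollary 4.3 and Proposition 4.4

**Corollary 4.3.** In each case we find $\eta$, depending only on $N$ and $H$, for which there is no turn. For real spectrum, $\eta=1/4$ works.

Every product is power bounded and so has spectral radius at most one. The nonnegative matrices with norm at most $H$ and spectral radius at most one form a compact set. By the Perron–Frobenius theorem, applied to irreducible diagonal blocks, their eigenvalues of modulus one are roots of unity. Their spectra therefore stay a positive distance from $e^{\mathrm i}$.

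In the third case, write a product as $M_+-M_-$ using its positive and negative entries. Its spectrum is contained in that of

$$
\begin{pmatrix}M_+&M_-\\M_-&M_+\end{pmatrix}.
$$

This matrix is nonnegative and nonexpansive in the same norm, so the preceding argument applies.

For block triangular transitions, a turn of the whole system is a turn of some diagonal block. Theorem 4.1 then gives sufficiency. Necessity holds because the products of the diagonal blocks are submatrices of $\Phi$. ∎

**Proposition 4.4, part 1.** A nonnegative function $f$ on $\mathbb R$ with $L$-Lipschitz derivative satisfies Glaeser's inequality $f'^2\le2Lf$. Indeed, $0\le f(x)+sf'(x)+Ls^2/2$ for every $s$.

Fix a symmetric factor $S$ and a unit token direction. Write $\dot S$ for its directional derivative and put $F=I-S\succeq0$. Applying the inequality to $\xi^\top F\xi$ gives

$$
|\xi^\top\dot S\xi|\le\sqrt{2K}\,|\xi|\,(\xi^\top F\xi)^{1/2}.
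$$

Let $|p|,|h|\le1$. Polarize with $\xi=p\pm h$ and apply Cauchy–Schwarz. Since $\mu F\preceq I-S^2$, we obtain

$$
|p^\top\dot Sh|^2\le K(p^\top Fp+h^\top Fh)
\le\frac K\mu\big(|p|^2-|Sp|^2+|h|^2-|Sh|^2\big).
$$

Apply this to every matrix factor in the product, taking $h$ and $p$ to be the forward and backward vectors entering it. Both sums of norm decrements telescope and are at most one. Each token enters at most $q$ factors, so $\sigma(w)^2\le2qK/\mu$.

**Part 2.** Write $a_t=a(x_t)$. Then

$$
\sigma(w)^2\le g^2\sum_t(1-|a_t|^2)\prod_{s<t}|a_s|^2\le g^2.
$$

Repeating one token $T$ times gives $\sigma^2\ge T|a|^{2(T-1)}\|a'\|^2$. If $\delta=1-|a|^2>0$, take $T=\lfloor1/\delta\rfloor$. Then $T\ge1/(2\delta)$ and $(1-\delta)^{T-1}\ge1/e$. If $\delta=0$, let $T\to\infty$. ∎

### A.5 Proof of Theorem 5.1

Fix $w$ and let $\Lambda=\max_t\|h_t'\|$. Choose $t$ and a unit direction attaining this maximum. Apply (10) to a perturbation of size $s=1/(8N\theta)$ in that direction. Both states have norm at most $R$, so

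$$
s\Lambda\le2R+(4N\theta\Lambda+2HKR)s^2=2R+\tfrac12s\Lambda+2HKRs^2.
$$

Hence

$$
\Lambda\le4R/s+4HKRs\le R(32N\theta+HK).
$$

Integrating along the segment between two words proves (3).

The derivative of the output is

$$
y_t'[v]=C(x_t)h_t'[v]+C'(x_t)[v_t]h_t+d'(x_t)[v_t].
$$

By Lemma A.1, the first term has $\ell^2$ norm at most $2N\Omega\Lambda\|v\|$. The other two together have norm at most $2KR\|v\|$. This proves (4). No word longer than $w$ was used. ∎

### A.6 Proof of Theorem 5.2

Condition 3 implies condition 1 by Theorems 4.1 and 5.1. Condition 1 implies condition 2.

Assume condition 2. By subdividing segments, we find $c$ such that, at every length,

$$
\|Y(\tilde w)-Y(w)\|\le1+c\|\tilde w-w\|.
$$

Choose a basis $\xi_i=h(\tilde r_i)-h(r_i)$ of $\mathbb R^N$, where $r_i$ and $\tilde r_i$ have equal length. Append the same word $w$ to both. The output difference during $w$ is the free response of $\xi_i$. Its norm is at most $1+c\|\tilde r_i-r_i\|$, independently of $w$. Thus $\Omega<\infty$.

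By minimality, there are finitely many words $o_j$ and tokens $z_j$ such that the matrices $C(z_j)\Phi(o_j)$ have no common nonzero null vector. The vector

$$
C(z_j)\Phi(o_j)\Phi(w)\xi_i
$$

is the difference of the last outputs on the concatenations $\tilde r_i\,w\,o_j\,z_j$ and $r_i\,w\,o_j\,z_j$. It is therefore uniformly continuous in $w$, independently of length.

These finitely many vectors determine $\Phi(w)$ through a fixed linear map. So $\Phi$ is uniformly continuous as well. By (12), $\kappa_\eta>0$. ∎

### A.7 Proof of Theorem 6.1

With $u=0$, the storage is nonincreasing. This gives $H\le\sqrt{k_2/k_1}$.

Let $\Omega_T<\infty$ be the readout energy over words of length at most $T$, and fix such a word. Since $\max_s|u_s|\le\|u\|$, condition (B) gives $\Lambda(B)\le R$. By Lemma A.1, the zero-state map $u\mapsto y$ of (5) has norm at most

$$
\gamma=K+2NR\,\Omega_T.
$$

Let $y^0$ be the free response from a unit initial state. From that state, apply the input $u=-y^0/(2\gamma)$. Condition (P) gives

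$$
-k_2\le\sum_tu_t^\top y_t\le-\frac{\|y^0\|^2}{2\gamma}+\gamma\|u\|^2=-\frac{\|y^0\|^2}{4\gamma}.
$$

Taking the supremum over words and initial states yields

$$
\Omega_T^2\le4k_2K+8k_2NR\,\Omega_T.
$$

Solving this inequality and letting $T\to\infty$ proves (6).

Part 1 now follows from (2) and (4), and part 2 from Theorem 5.2. For part 3, the $j$th block has Lipschitz constant at most $1+\lambda_j+\lambda_j\operatorname{Lip}(Y_j)$, and these constants multiply under composition. ∎

### A.8 Proof of Proposition 7.1

Write $\operatorname{Rot}(\varphi)$ for the plane rotation by $\varphi$.

**1.** Let $A(x)=e^{-|x|^\alpha}$ with $1<\alpha<2$. Its derivative is bounded and Hölder continuous of exponent $\alpha-1$. We have $H=1$, and there is no turn. At the constant word $x_t=T^{-1/\alpha}$,

$$
\sigma=\frac{\alpha}{e}\,T^{1/\alpha-1/2}\to\infty.
$$

**2.** Let $A(x)=e^{-x^2}$, which also has no turn. At $x_t=T^{-1/2}$, the derivative of $\Phi$ has norm $(2/e)T^{1/2-1/p}$ as a functional on $\ell^p$.

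**3.** Let $A(x)=\operatorname{Rot}(x)\otimes S_n$, where $S_n$ is the nilpotent shift on $\mathbb R^n$. Then $N=2n$ and $H=K=1$. Every nonempty product is nilpotent, so there is no turn. Words of length $n-1$ have sensitivity $\sqrt{n-1}$.

**4.** Fix $\alpha\in(0,1)$. Use tokens $(\varphi,\psi)$, put $k=(\cos\varphi,\sin\varphi)^\top$, and consider

$$
h_{t+1}=\alpha(I-k_tk_t^\top)h_t+k_t\sin\psi_t,\qquad y_t=k_t^\top h_t.
$$

The two summands are orthogonal, so we may take $R=(1-\alpha^2)^{-1/2}$. Also $H=1$ and $\Omega\le1$. The constant $K$ is bounded independently of $\alpha$, and so is $\Theta$ by Proposition 4.4.

Take $\varphi_t=0$ and $\sin\psi_t=(-1)^t$ for $t\le T$, followed by $\varphi_{T+1}=\pi/2$. For $2\le t\le T$,

$$
\Big|\frac{\partial y_{T+1}}{\partial\varphi_t}\Big|=(1+\alpha)\alpha^{T-t}.
$$

Letting $T\to\infty$ gives $\operatorname{Lip}(Y)\ge R$.

**5.** Let $h_{t+1}=\cos^2(x_t)h_t+\sin^2(x_t)$ and $y_t=h_t$. Then $H=R=1$ and $\Theta<\infty$. At the word $(\pi/4,0,\dots,0)$, we have $\partial y_t/\partial x_1=1$ for every $t\ge2$. The Lipschitz constant at length $T$ is at least $\sqrt{T-1}$.

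**6.** Use tokens $(\varphi,s)$ and the core

$$
h_{t+1}=\cos^2(s_t)\operatorname{Rot}(\varphi_t)h_t+\sin^2(s_t)u_t,
$$
$$
y_t=\sin^2(s_t)h_{t+1}+\sin(s_t)h_t+u_t.
$$

The state update is a convex combination, so (B) holds with $R=1$. Condition (P) holds with $V=|h|^2/2$, because

$$
2u_t^\top y_t-|h_{t+1}|^2+|h_t|^2
=(1-\cos^4s_t)|h_t|^2+2\sin(s_t)\,u_t^\top h_t+(2+\sin^4s_t)|u_t|^2\ge0.
$$

Here we used $1-\cos^4s\ge\sin^2s$.

Take $u(x)=(1,0)^\top$. Use the constant word with $\varphi_t=0$ and $\sin s_t=\sqrt\delta$, where $0<\delta<1$, and perturb every $\varphi_t$ at unit rate. The state tends to $(1,0)^\top$ and its derivative tends to $(0,(1-\delta)/\delta)^\top$. Letting $T\to\infty$ gives

$$
\operatorname{Lip}(Y)\ge\frac{1-\delta}{\sqrt\delta}.
$$

This holds for every $\delta\in(0,1)$ in the same layer, so $\operatorname{Lip}(Y)=\infty$. ∎
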